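\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ep}{\epsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title{A Short Proof of Early-Stopping Generalization\\
for Learning Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that learns a probability distribution may memorize its samples in the long run, and still generalize at a dimension-independent rate when stopped early.
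This is the main result of Yang's \emph{A Mathematical Framework for Learning Probability Distributions}.
The known proof for its basic case, the bias-potential model, combines a convergence rate, a comparison of two training trajectories, and a uniform law of large numbers.
We prove it by differentiating one function along one trajectory and applying Hoeffding's inequality to one neuron.
The resulting bound is stronger: the KL error at early stopping improves from $(\log d/n)^{1/4}$ to $n^{-1/2}$.
We also give short proofs of the two companion theorems on stochastic interpolants.
The companion theorem on GANs is false as stated, and we provide a counterexample and a corrected version.
\end{abstract}

\tableofcontents

\section{Introduction}

Density estimators and generative models see the target distribution $P_*$ only through the empirical distribution $P_*^{(n)}$ of $n$ samples.
Training pulls the model towards $P_*^{(n)}$, which in high dimensions is a poor estimate of $P_*$.
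The central message of Yang's paper \cite{yang} is that the trained distribution $P_t^{(n)}$ passes close to $P_*$ on the way.
Its basic form, which we call the main theorem, is \cite[Theorem 6.1]{yang}, due to Yang and E \cite{potential}:
for the bias-potential model with ReLU random features and target potential $V_*$, with probability at least $1-\delta$,
\begin{equation}
\label{eq. original}
\KL\big(P_*\|P_t^{(n)}\big) \leq \frac{\|V_*\|_{\HS}^2}{2t}
+ \frac{8\sqrt{2\log 2d}+2\sqrt{2\log(2/\delta)}}{\sqrt n}\,t .
\end{equation}
The only proof known to us is that of \cite{potential}, and it has three parts.

\textbf{1. Training error.}
An auxiliary trajectory is trained on the population loss, and a Lyapunov function gives its rate of convergence \cite[Proposition 3.1]{potential}.

\textbf{2. Generalization gap.}
The auxiliary trajectory is compared with the actual one, and their distance is converted into a difference of losses by a Lipschitz bound \cite[Lemma 3.6]{potential}.

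\textbf{3. Uniform sampling error.}
The sampling error is bounded over all ReLU neurons at once, using Rademacher complexity \cite[Lemma 3.5]{potential}.

\vspace{0.5em}
Our purpose is to show that most of this can be dropped.
\begin{enumerate}
\item We run the calculation of Part 1 on the actual trajectory, shifted by the accumulated sampling error.
It takes three lines and bounds the test error directly, so Part 2 disappears.
The bound involves only an average over neurons, so Part 3 is replaced by the scalar Hoeffding inequality.

\item The sampling error now enters squared.
Hence we obtain (\ref{eq. original}) with $t/n$ in place of $t/\sqrt n$ and with no dependence on $d$.
This gives the Monte Carlo rate $n^{-1/2}$, which \cite{potential} names as the desirable one.

\item We treat the other three numbered theorems of \cite{yang} as well.
Theorems 6.5 and 6.6, on stochastic interpolants, are proved in a stronger form.
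Theorem 6.8, on GANs, is disproved and corrected.
\end{enumerate}

Section \ref{sec. framework} fixes the setting, Section \ref{sec. generalization} states the results, and Section \ref{sec. discussion} comments on them.
The proofs are in Section \ref{sec. proof}, where Section \ref{sec. main proof} is the entire proof of the main theorem.
No result of \cite{yang,potential,GAN} is used.

\vspace{0.5em}
The following works are the closest to ours.

\textbf{Early stopping}:
The Lyapunov function $t(L(a_t)-L(a_*))+\frac12\|a_t-a_*\|^2$ is classical, and appears in \cite[Section 7.1]{yang}.
The benefit of keeping its second term is known, see for instance \cite{ji}.
Paik, Zhou, Telgarsky and Tibshirani \cite{paik} develop this into a method of ``basic inequalities'', and apply it to generalized linear models, whose training and test losses differ by a linear term, as they do here.
Our Lyapunov function is the classical one for the empirical loss with the square completed, and our estimate (\ref{eq. deterministic}) also follows from the continuous-time form of their inequality together with Young's inequality.
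So we claim no new principle of optimization.
The contribution is that this one calculation replaces Parts 1 and 2 and makes Part 3 unnecessary.
Shifting a trajectory by its accumulated error is borrowed from perturbed iterate analysis \cite{mania}.
For supervised learning, Stankewitz, M\"ucke and Rosasco \cite{stankewitz} obtain the rate $n^{-1/2}$ by viewing empirical gradients as inexact population gradients, with the help of uniform gradient concentration and a bound on the trajectory.

\textbf{Concentration}:
Averaging an exponential moment over a fixed parameter distribution is a standard step in PAC-Bayesian bounds \cite{mcallester}.
The Hilbert space estimate in Section \ref{sec. flow proof} is also standard \cite{rahimi}.

\textbf{Flows and GANs}:
The transport property of stochastic interpolants, which we reprove, is due to \cite{albergo,liu}, and the use of Gr\"onwall's inequality follows \cite{albergo}.
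The spectral estimates are the usual ones from kernel regression \cite{yao}.
For Theorems 6.5 and 6.6, \cite{yang} refers to a forthcoming manuscript that we have not seen, so we cannot compare those proofs.
Theorem 6.8 comes from \cite{GAN}, and part of our correction relies on an inequality of Peyre \cite{peyre}.

\section{Framework}
\label{sec. framework}

The setting is that of \cite{yang}.
The samples $\x_1,\dots,\x_n$ are i.i.d.\ from $P_*$, and $P_*^{(n)}=\frac1n\sum_i\delta_{\x_i}$.
We write $\prob$ for a base distribution, $\Pr$ for probability over the samples, and $W_p$ for the Wasserstein metric.
Throughout, $\delta\in(0,1)$ and
\begin{equation*}
\ep=\min\Big\{1,\sqrt{\frac{\log(3/\delta)}{n}}\Big\}.
\end{equation*}
Since $3/\delta\leq(2/\delta)^2$, we have
\begin{equation}
\label{eq. epsilon}
\ep^2\leq\ep\leq\frac{\sqrt{2\log(2/\delta)}}{\sqrt n}.
\end{equation}

\subsection{Function representation}

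Fix a closed domain $\Omega$, a continuous activation $\sigma$, and a probability distribution $\rho$ of neurons $(\w,b)$.
Write $\lb\cdot,\cdot\rb$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$.
The feature of a point $\x$, the random feature function with parameter $a\in L^2(\rho)$, and the mean feature of a finite signed measure $Q$ are
\begin{equation*}
\phi_{\x}(\w,b)=\sigma(\w\cdot\x+b),\qquad
f_a(\x)=\int a\,\phi_{\x}\,d\rho,\qquad
m(Q)=\int\phi_{\x}\,dQ(\x).
\end{equation*}
Thus $\lb a,m(Q)\rb=\int f_a\,dQ$.
The functions $f_a$ form the space $\HS$, with $\|f\|_{\HS}=\min\{\|a\|: f_a=f\text{ on }\Omega\}$.
The minimum is attained, being taken over a closed affine set.
Vector-valued functions are defined in the same way from $a\in L^2(\rho,\R^d)$.

\begin{assumption}
\label{assume. bounded}
$0\leq\sigma(\w\cdot\x+b)\leq1$ for all $\x\in\Omega$ and all $(\w,b)$ in the support of $\rho$.
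\end{assumption}

This holds on $\Omega\subseteq[-1,1]^d$ in the \emph{ReLU setting} of \cite[Assumption 3.1]{yang}, where $\sigma(s)=\max(s,0)$ and $\rho$ has a positive continuous density on the sphere $\|\w\|_1+|b|=1$.
It also holds on any domain under the next assumption, which is implied by \cite[Assumption 3.2]{yang}.

\begin{assumption}
\label{assume. sigmoid}
$\sigma(s)=e^s/(1+e^s)$ and $\int|\w|^2d\rho\leq1$, where $|\cdot|$ is the Euclidean norm.
\end{assumption}

\subsection{Training rule}

Each model has a population loss $L$.
Substituting $P_*^{(n)}$ for $P_*$ gives the empirical loss $L^{(n)}$.
Training is by gradient flow, and $P_t,P_t^{(n)}$ denote the models obtained at time $t$ from $L,L^{(n)}$.
All the gradients below are globally Lipschitz, so the trajectories exist, are unique, and are $C^1$.
Indeed, two of the losses are quadratic with bounded Hessian, and the Hessian of (\ref{eq. potential loss}) is a covariance operator of $\phi_{\x}$, which has norm at most $1$.

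\section{Generalization Error}
\label{sec. generalization}

\subsection{Bias-potential model}

Given any base distribution $\prob$ on $\Omega$, the modeled distribution and the loss are
\begin{equation}
\label{eq. potential loss}
P[a]=\frac{e^{-f_a}\,\prob}{\int e^{-f_a}d\prob},\qquad
L(a)=\int f_a\,dP_*+\log\int e^{-f_a}d\prob .
\end{equation}
The parameter is trained on $L^{(n)}$ from a fixed $a_0$, and we set $V_0=f_{a_0}$.

\begin{theorem}[Main theorem]
\label{thm. main}
Under Assumption \ref{assume. bounded}, let $P_*$ be proportional to $e^{-V_*}\prob$ with $V_*\in\HS$.
With probability at least $1-\delta$, for all $t>0$,
\begin{equation*}
\KL\big(P_*\|P_t^{(n)}\big)\leq\frac{\|V_*-V_0\|_{\HS}^2}{2t}+\frac{\ep^2}{2}\,t .
\end{equation*}
\end{theorem}

With the initialization $V_0=0$ of \cite{yang}, this implies (\ref{eq. original}) for all $n,d,t,\delta$ by (\ref{eq. epsilon}).
It likewise contains \cite[Theorem 3.3]{potential}, which allows any $V_0$.
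Balancing the two terms gives the following.

\begin{corollary}
On the same event, if $V_*\neq V_0$, the stopping time $T=\|V_*-V_0\|_{\HS}/\ep$ achieves
\begin{equation*}
\KL\big(P_*\|P_T^{(n)}\big)\leq\|V_*-V_0\|_{\HS}\sqrt{\frac{\log(3/\delta)}{n}} .
\end{equation*}
\end{corollary}

\subsection{Normalizing flow with stochastic interpolants}

Let $\prob$ and $P_*$ be supported in the ball $\{|\x|\leq R\}$ of $\R^d$.
Draw $X_0\sim\prob$, $X_1\sim P_*$ and a uniform $\tau\in[0,1]$ independently, and let $M_*$ be the law of
$Z=((1-\tau)X_0+\tau X_1,\tau)$.
A velocity field $f_a:\R^{d+1}\to\R^d$ is trained from $a=0$, with loss and target
\begin{equation*}
L(a)=\tfrac12\,\E\big|f_a(Z)-(X_1-X_0)\big|^2,\qquad V_*(Z)=\E[X_1-X_0\mid Z].
\end{equation*}
The modeled distribution is the pushforward $G_a\#\prob$, where $G_a$ maps $\x_0$ to $\x_1$ along $\frac{d}{d\tau}\x_\tau=f_a(\x_\tau,\tau)$.

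In the definition of $\|V_*\|_{\HS}$, we ask for $f_a=V_*$ only $M_*$-almost everywhere, which can only decrease the norm.
Let $K$ be the integral operator on $L^2(M_*)$ with kernel $\lb\phi_z,\phi_{z'}\rb$, and let $\|V_*\|_{\HS^2}$ be the least $\|g\|_{L^2(M_*)}$ such that $V_*=Kg$.
This is the norm $\HS^2(M_*)$ of \cite{yang}, whose defining display there should be read as its square.

\begin{theorem}
\label{thm. flow}
Under Assumption \ref{assume. sigmoid}, let $V_*\in\HS$ and $\eta=\big(1+\sqrt{2\log(2/\delta)}\big)/\sqrt n$.
With probability at least $1-\delta$, for all $t>0$,
\begin{equation}
\label{eq. flow gap}
W_2\big(P_t,P_t^{(n)}\big)\leq e^{\|V_*\|_{\HS}/4}\,\eta\,
\Big(2Rt+\min\big\{\tfrac43Rt^{3/2},~\|V_*\|_{\HS}\,t\big\}\Big).
\end{equation}
If moreover $\|V_*\|_{\HS^2}<\infty$, then
\begin{equation}
\label{eq. flow training}
W_2(P_*,P_t)\leq e^{\|V_*\|_{\HS}/4}\,\frac{\|V_*\|_{\HS^2}}{\sqrt{2et}},
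\end{equation}
and so $W_2(P_*,P_t^{(n)})$ is at most the sum of the two bounds.
\end{theorem}

The prefactor in \cite{yang} is $\|V_*\|_{\mathcal F}=e^{\|V_*\|_{\HS}}$, and $\sqrt{2e}>2$.
So the first entry of the minimum gives Theorems 6.5 and 6.6 of \cite{yang} term by term, without their hypothesis of a $C^2$ base density.
The second entry, at $T=n^{1/3}$, improves the early-stopping rate from $n^{-1/8}$ to $n^{-1/6}$.

\subsection{GAN}

In the simplified GAN of \cite{yang,GAN}, the domain is $\Omega=[0,1]^d$ and the model is a function in $L^2(\Omega)$.
With $k(\x,\x')=\lb\phi_{\x},\phi_{\x'}\rb$, it evolves from any $P_0\in L^2(\Omega)$ by
\begin{equation}
\label{eq. GAN}
\frac{d}{dt}P_t^{(n)}=-\int k(\cdot,\x')\,d\big(P_t^{(n)}-P_*^{(n)}\big)(\x').
\end{equation}
Let $Q_t$ be the $L^2$ projection of $P_t^{(n)}$ onto the probability densities.
Theorem 6.8 of \cite{yang} asserts that in the ReLU setting, if $P_*-P_0\in\HS$, then with probability $1-\delta$,
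\begin{equation}
\label{eq. GAN claim}
W_2(P_*,Q_t)\leq\sqrt d\,\frac{\|P_*-P_0\|_{\HS}}{\sqrt t}
+\sqrt d\,\frac{4\sqrt{2\log2d}+\sqrt{2\log(2/\delta)}}{\sqrt n}\,t .
\end{equation}

\begin{proposition}
\label{prop. counter}
In the ReLU setting with $d=1$, $t=1$ and $\delta=1/4$, there are $P_*,P_0$ with $P_*-P_0\in\HS$ such that, for all large $n$, inequality (\ref{eq. GAN claim}) fails with probability at least $3/4$.
\end{proposition}

The obstruction is that a small mass $\gamma$ placed away from the support of $P_*$ costs about $\sqrt\gamma$ in $W_2$.
The following version is correct.

\begin{theorem}
\label{thm. GAN}
Under Assumption \ref{assume. bounded}, let $P_*$ be a density with $P_*-P_0\in\HS$, and set
\begin{equation*}
B_t=\frac{\|P_*-P_0\|_{\HS}}{\sqrt t}+\ep\min\{t,\sqrt t\}.
\end{equation*}
With probability at least $1-\delta$, for all $t>0$,
\begin{equation*}
\|P_*-Q_t\|_{L^2}\leq B_t,\qquad
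W_1(P_*,Q_t)\leq\frac{\sqrt d}{2}B_t,\qquad
W_2^2(P_*,Q_t)\leq\frac d2B_t .
\end{equation*}
If $P_*\geq c>0$ on $\Omega$, then also $W_2(P_*,Q_t)\leq\frac{2}{\pi\sqrt c}B_t$.
\end{theorem}

Thus (\ref{eq. GAN claim}) always holds with $W_1$ on the left, and it holds as written if $P_*\geq4/(\pi^2d)$.
At $T=\sqrt n$, the $W_2$ error is $O(n^{-1/8})$ in general and $O(n^{-1/4})$ for targets bounded below.
So the conclusion of \cite{yang} that the exponent is independent of $d$ remains true.

\section{Discussion}
\label{sec. discussion}

The proof of Theorem \ref{thm. main} is shorter and sharper for the same reason.
Comparing two trajectories charges the sampling error $\xi$ at first order, through a Lipschitz constant of the loss.
In the Lyapunov calculation, $\xi$ appears only paired with the gradient $g$, and the dissipation $-\|g\|^2$ absorbs this term at a cost of $\|\xi\|^2$.
Moreover, the size of $\xi$ is measured in $L^2(\rho)$.
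This is why neither the dimension nor the shape of the activation plays a role.

Two questions are not settled here.
\begin{itemize}
\item Faster rates: The experiments of \cite{potential} in dimensions $d\leq5$ suggest a KL error near $n^{-0.8}$.
Our proof uses no spectral information about the kernel and does not explain such rates.
\item GAN with general targets: Inequality (\ref{eq. GAN claim}) would have given the $W_2$ rate $n^{-1/6}$.
Without a lower bound on $P_*$ we prove only $n^{-1/8}$, and we do not know the best exponent.
\end{itemize}

\section{Proofs}
\label{sec. proof}

\subsection{Bias-potential model}
\label{sec. main proof}

We use Hoeffding's inequality \cite{hoeffding}: the average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $s$ with probability at most $2e^{-2ns^2}$.

\begin{proof}[Proof of Theorem \ref{thm. main}]
Choose $a_*$ with $f_{a_*}=V_*$ and $\|a_*-a_0\|=\|V_*-V_0\|_{\HS}$.
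Denote the test error and the sampling error by
\begin{equation*}
D(a)=\KL(P_*\|P[a])=L(a)-L(a_*),\qquad \xi=m\big(P_*^{(n)}-P_*\big).
\end{equation*}
Let $a_t$ be the trained parameter and $g_t=\nabla D(a_t)=m(P_*-P[a_t])$.
Then
\begin{equation}
\label{eq. two facts}
\dot a_t=-g_t-\xi,\qquad D(a_t)\leq\lb g_t,a_t-a_*\rb .
\end{equation}
The first holds since $L^{(n)}(a)=L(a)+\lb\xi,a\rb$.
The second holds since its right side is
$\int(f_{a_t}-V_*)\,d(P_*-P[a_t])=\KL(P_*\|P[a_t])+\KL(P[a_t]\|P_*)$.

The shifted trajectory $a_t+t\xi$ has velocity $-g_t$.
Therefore
\begin{align*}
\frac{d}{dt}\Big[tD(a_t)+\frac12\|a_t+t\xi-a_*\|^2\Big]
&=D(a_t)-t\lb g_t,g_t+\xi\rb-\lb g_t,a_t+t\xi-a_*\rb\\
&\leq-t\|g_t\|^2-2t\lb g_t,\xi\rb\\
&\leq t\|\xi\|^2 ,
\end{align*}
where the last step is $\|g_t+\xi\|^2\geq0$.
Integrating and dividing by $t$, we get for every sample set and every $t>0$,
\begin{equation}
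\label{eq. deterministic}
D(a_t)\leq\frac{\|a_*-a_0\|^2}{2t}+\frac{\|\xi\|^2}{2}\,t .
\end{equation}

For each fixed neuron, Hoeffding's inequality gives $\Pr\big(e^{n\xi(\w,b)^2}>u\big)\leq2u^{-2}$ for $u\geq1$.
By Jensen's inequality over $\rho$,
\begin{equation*}
\E\,e^{n\|\xi\|^2}\leq\int\E\,e^{n\xi(\w,b)^2}d\rho(\w,b)\leq1+\int_1^\infty\frac{2\,du}{u^2}=3 .
\end{equation*}
Markov's inequality and the pointwise bound $|\xi|\leq1$ now give
\begin{equation}
\label{eq. sampling}
\Pr\big(\|\xi\|\leq\ep\big)\geq1-\delta .
\end{equation}
Insert this into (\ref{eq. deterministic}).
\end{proof}

\subsection{Normalizing flow with stochastic interpolants}
\label{sec. flow proof}

We use McDiarmid's inequality \cite{mcdiarmid}: if a function $F$ of $n$ independent variables changes by at most $c$ when one of them is changed, then $\Pr(F>\E F+s)\leq e^{-2s^2/(nc^2)}$.
Take $F=\|\frac1n\sum_iY_i-\E Y_1\|$, where the $Y_i$ are i.i.d.\ in a separable Hilbert space and $\|Y_i\|\leq C$.
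Then $c=2C/n$ and $\E F^2\leq C^2/n$, so
\begin{equation}
\label{eq. Hilbert}
\Pr(F>C\eta)\leq\delta/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm. flow}]
Since $0\leq\sigma\leq1$ and $|\sigma'|\leq1/4$, the Cauchy--Schwarz inequality shows that $f_a$ is bounded by $\|a\|$ and is $C^1$ with Lipschitz constant at most $\|a\|/4$.
By Gr\"onwall's inequality,
\begin{equation}
\label{eq. Gronwall}
W_2(G_a\#\prob,G_{a'}\#\prob)\leq\sup_{\x}|G_a(\x)-G_{a'}(\x)|\leq e^{\|a\|/4}\|a-a'\| .
\end{equation}

The population and empirical trajectories solve $\dot a_t=\beta-Aa_t$ and $\dot a^{(n)}_t=\beta_n-A_na_t^{(n)}$.
Here
\begin{equation*}
A=\E[\phi_Z\otimes\phi_Z],\qquad\beta=\E[(X_1-X_0)\,\phi_Z],
\end{equation*}
the operator $A$ acts on each coordinate, and $A_n,\beta_n$ are the same expressions with $X_1\sim P_*^{(n)}$.
Both $A$ and $A_n$ are positive semidefinite.
Also, $A_n$ and $\beta_n$ are averages of $n$ i.i.d.\ terms with means $A$ and $\beta$, bounded by $1$ in Hilbert--Schmidt norm and by $2R$ in $L^2(\rho,\R^d)$ respectively.
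By (\ref{eq. Hilbert}), with probability at least $1-\delta$,
\begin{equation*}
\|A_n-A\|_{op}\leq\eta,\qquad\|\beta_n-\beta\|\leq2R\eta .
\end{equation*}

For any $a_*$ with $f_{a_*}=V_*$ in $L^2(M_*)$, conditioning on $Z$ gives $\beta=Aa_*$, and so
\begin{equation}
\label{eq. explicit}
a_t=(I-e^{-tA})a_* .
\end{equation}
Since $(1-e^{-s})^2\leq\min\{1,s\}$ for $s\geq0$, and $\lb a_*,Aa_*\rb=\E|V_*(Z)|^2\leq4R^2$, it follows that
\begin{equation*}
\|a_t\|\leq\min\big\{\|V_*\|_{\HS},~2R\sqrt t\big\}.
\end{equation*}
Subtracting the two training equations and integrating,
\begin{equation*}
\|a_t^{(n)}-a_t\|
=\Big\|\int_0^te^{-(t-s)A_n}\big[\beta_n-\beta-(A_n-A)a_s\big]ds\Big\|
\leq\eta\int_0^t\big(2R+\|a_s\|\big)ds .
\end{equation*}
The last two displays and (\ref{eq. Gronwall}), with $a=a_t$, prove (\ref{eq. flow gap}).

Next, let $V_*=Kg$ with $\|g\|_{L^2(M_*)}=\|V_*\|_{\HS^2}$.
The map $S:a\mapsto f_a\in L^2(M_*)$ satisfies $A=S^*S$ and $K=SS^*$, so we may take $a_*=S^*g$ in (\ref{eq. explicit}).
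Since $\|e^{-tA}S^*\|_{op}^2=\|Ae^{-2tA}\|_{op}\leq1/(2et)$,
\begin{equation*}
\|a_t-a_*\|\leq\|V_*\|_{\HS^2}/\sqrt{2et}.
\end{equation*}
So (\ref{eq. flow training}) follows from (\ref{eq. Gronwall}) once we check that $G_{a_*}\#\prob=P_*$.

Given $\psi\in C_c^\infty(\R^d)$, let $u(\x,\tau)$ be the value of $\psi$ at the time-one position of the integral curve of $f_{a_*}$ through $(\x,\tau)$.
Then $u$ is $C^1$ and constant along integral curves, so $\partial_\tau u=-f_{a_*}\cdot\nabla_{\x}u$.
Integrating along the segment from $(X_0,0)$ to $(X_1,1)$,
\begin{equation*}
\int\psi\,d(P_*-G_{a_*}\#\prob)=\E\big[u(X_1,1)-u(X_0,0)\big]
=\E\big[(X_1-X_0-V_*(Z))\cdot\nabla_{\x}u(Z)\big],
\end{equation*}
which vanishes by the definition of $V_*$.
\end{proof}

\subsection{GAN}

Let $\xi=m(P_*^{(n)}-P_*)$ as before.
The bound (\ref{eq. sampling}) still holds, as its proof used only Assumption \ref{assume. bounded}.
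Now let $K$ be the operator with kernel $k$ on $L^2(\Omega)$, which is bounded and positive semidefinite.
Solving (\ref{eq. GAN}) gives
\begin{equation}
\label{eq. Duhamel}
P_t^{(n)}-P_*=e^{-tK}(P_0-P_*)+\int_0^te^{-sK}f_\xi\,ds ,
\end{equation}
and the last term has $L^2$ norm at most $t\|\xi\|$.

\begin{proof}[Proof of Theorem \ref{thm. GAN}]
Work on the event $\|\xi\|\leq\ep$, and choose $a_*$ of least norm with $f_{a_*}=P_*-P_0$.
By (\ref{eq. GAN}), $P_t^{(n)}=P_0+f_{a_t}$, where $a_0=0$ and $\dot a_t=-m(P_t^{(n)}-P_*)+\xi$.
Set $D(a)=\frac12\|f_a-f_{a_*}\|_{L^2}^2$.
Then $g_t=\nabla D(a_t)=m(P_t^{(n)}-P_*)$ and $\lb g_t,a_t-a_*\rb=2D(a_t)$, so (\ref{eq. two facts}) holds with $-\xi$ in place of $\xi$.
Since (\ref{eq. deterministic}) was derived from (\ref{eq. two facts}) alone,
\begin{equation*}
\|P_t^{(n)}-P_*\|_{L^2}^2\leq\|a_*\|^2/t+\ep^2t .
\end{equation*}
This gives $\|P_t^{(n)}-P_*\|_{L^2}\leq B_t$ for $t\geq1$.
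For $t\leq1$, (\ref{eq. Duhamel}) bounds the same norm by $\|a_*\|+\ep t\leq B_t$.
Projection onto a closed convex set is nonexpansive, so $\|Q_t-P_*\|_{L^2}\leq B_t$.

Couple $P_*$ and $Q_t$ by leaving their common mass in place.
The remaining mass is $\frac12\|P_*-Q_t\|_{L^1}\leq B_t/2$ and moves a distance at most $\sqrt d$.
This gives the bounds on $W_1$ and $W_2^2$.

For the last claim, \cite[Theorem 1]{peyre} states that probability measures $\mu,\nu$ on $\R^d$ satisfy
\begin{equation*}
W_2(\mu,\nu)\leq2\sup\Big\{\int\psi\,d(\mu-\nu)~:~\psi\in C^1,~\int|\nabla\psi|^2d\mu\leq1\Big\}.
\end{equation*}
Take $\mu=P_*\geq c$ and $\nu=Q_t$.
The Poincar\'e inequality on the unit cube gives
$\|\psi-\int_\Omega\psi\|_{L^2}\leq\frac1\pi\|\nabla\psi\|_{L^2}\leq\frac{1}{\pi\sqrt c}$.
By the Cauchy--Schwarz inequality, the supremum is at most $B_t/(\pi\sqrt c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop. counter}]
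First, $\HS$ is dense in $L^2([0,1])$.
Indeed, if $p$ is orthogonal to $\HS$, then $m(p)=0$ in $L^2(\rho)$.
By continuity and homogeneity, $\int_0^1\max(x-s,0)\,p(x)\,dx=0$ for all $s$, and differentiating twice gives $p=0$.
As $e^{-K}$ is invertible, $e^{-K}\HS$ is also dense.

Let $I=[0,\frac14]$, $J=[\frac34,1]$, $P_*=4\cdot\mathbf 1_I$ and $v=\mathbf 1_J-\mathbf 1_I$.
Choose $h\in\HS$ with $\|e^{-K}h-v\|_{L^2}\leq\frac18$.
Fix $\gamma\in(0,1)$ so small that $\gamma\|h\|_{\HS}<\sqrt{\gamma/32}$, and let $P_0=P_*+\gamma h$.

For large $n$ we have $\ep\leq\gamma/8$.
By (\ref{eq. sampling}) and (\ref{eq. Duhamel}), with probability at least $3/4$, the function $P_1^{(n)}$ is within $\gamma/4$ in $L^2$ of the probability density $P_*+\gamma v$.
The same is then true of its projection $Q_1$, and so
\begin{equation*}
Q_1(J)\geq\frac\gamma4-|J|^{1/2}\,\frac\gamma4=\frac\gamma8 .
\end{equation*}
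Every coupling with $P_*$ moves this mass a distance at least $1/2$, hence $W_2(P_*,Q_1)\geq\sqrt{\gamma/32}$.
But the right side of (\ref{eq. GAN claim}) tends to the smaller number $\gamma\|h\|_{\HS}$ as $n\to\infty$.
\end{proof}

\end{document}
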